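\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CMSE}{\mathrm{CMSE}}
\newcommand{\ICE}{\mathrm{ICE}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dir}{dir}
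\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Nonparametric circular regression when the mean resultant length vanishes: exact risk, minimax rates and adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local polynomial estimation of a circular regression function on $\mathbb{R}^d$ is studied without requiring the conditional mean resultant length to be positive. Every vortex of the regression function forces a zero of this length, and the known bias and variance formulas break down there. An asymptotic equivalent of the risk, valid uniformly across the zeros, is obtained for all dimensions and degrees. For nondegenerate zeros, the integrated risk is shown to carry an extra logarithmic factor, with an explicit constant given by an integral over the zero set. A matching minimax lower bound is proved. Adaptation to unknown smoothness is free for $d\ge3$. For $d=2$ it costs a further power of $\log n$, which is determined.
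\end{abstract}

\section{Introduction}

Wind directions, ocean currents and tidal phases are circular variables that are usually recorded together with two or more real covariates, such as position and time. General accounts of the methods needed for angular observations can be found in \citet{MJ}. With several covariates, a feature appears that has no counterpart for real responses: the mean direction may make a full turn around a point, as it does around the eye of a cyclone or an amphidromic point of the tide. Under continuity, the conditional mean resultant length $\ell$ must then vanish somewhere inside the turn. Such zeros are known in physics as phase singularities \citep{NB}, and a small change of the model does not remove them.

Kernel regression for a circular response and one covariate goes back to \citet{DPT}, where the sine and the cosine of the response are smoothed and then combined through the function atan2. The multivariate theory is due to \citet{MV}. Their Theorems 1 and 2 give the asymptotic bias and variance, at a fixed point, of the Nadaraya--Watson (NW) and local linear (LL) versions. Their Theorems 3 and 4 cover degrees two and three when $d=1$. These formulas contain the factors $1/\ell$ and $1/\ell^2$, and later work also keeps $\ell$ positive. For $d=1$ and a known design distribution, \citet{NPR} obtained adaptive rates at a point where $\ell>0$, together with a lower bound for errors independent of the covariate. The same positivity is assumed by \citet{NP} for covariates measured with error, and by \citet{FM} for mixed covariates. The uniform rates of \citet{FT} concern wrapped normal errors, for which $\ell$ is a positive constant. Without covariates, the difficulty of estimating a weak mean direction has been analyzed by \citet{PV} and, for general Fr\'echet means, by \citet{HEH}. We are not aware of a risk theory for circular regression in the presence of zeros of $\ell$.

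In this work, the condition $\ell>0$ is removed from the theorems of \citet{MV}. The risk of their estimator is determined up to a factor $1+o(1)$, uniformly in the covariate, for every dimension, degree and bandwidth matrix. Their expressions are recovered away from the zeros. The global behavior turns out to differ from the one suggested by those expressions. For nondegenerate zeros, the leading term of the integrated risk comes entirely from the zero set, and the minimax rate for smoothness $\beta>1$ is
\[
n^{-2\beta/(2\beta+d)}\log n\qquad\text{instead of}\qquad n^{-2\beta/(2\beta+d)}.
\]
If $d\ge3$, a data-driven bandwidth attains this rate without knowledge of $\beta$. If $d=2$, no method does, and the optimal adaptive rate is $(\log n/n)^{\beta/(\beta+1)}\log n$.

Several existing ideas are used. The logarithm has the same origin as the one in the energy of a Ginzburg--Landau vortex \citep{BBH}. The sets where $\ell$ is small play the role of the margin in plug-in classification \citep{AT}. The bandwidth selector is a variant of the method of \citet{L90,L91}, and the lower bound for adaptation follows the two-point argument of \citet{L90} and \citet{BL}.

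Section~\ref{sec:model} introduces the model and the estimators. Their pointwise risk, integrated risk and integrated error are analyzed in Sections~\ref{sec:point}, \ref{sec:int} and \ref{sec:law}, respectively. Minimax rates and adaptation are treated in Section~\ref{sec:opt}, and an example is worked out in Section~\ref{sec:ex}. All proofs are collected in the Appendix.

\section{The circular regression model and its singular set}\label{sec:model}

Consider $n$ independent copies $(\X_i,\Theta_i)$ of a pair $(\X,\Theta)$ with law $P$, where $\X$ has a density $f$ on $\mathbb{R}^d$ and
\[
\Theta=[m(\X)+\varepsilon]\pmod{2\pi}.
\]
Here $m$ is the conditional mean direction, and the law of $\varepsilon$ may depend on $\X$. It is convenient to identify $\mathbb{C}$ with $\mathbb{R}^2$ and to put $Y=e^{\ii\Theta}$. If $m_1$ and $m_2$ are the regression functions of $\sin\Theta$ and $\cos\Theta$, then
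\[
g(\x)=\E[Y\mid\X=\x]=m_2(\x)+\ii m_1(\x),\qquad \ell=|g|,\qquad m=\arg g=\mathrm{atan2}(m_1,m_2).
\]
Angles are represented in $(-\pi,\pi]$, with the convention $\arg0=0$. The $2\times2$ conditional covariance matrix of $Y$ is denoted by $\Sigma(\x)$, so that $\tr\Sigma=1-\ell^2$. Also, $\sigma_1^2(\x)=\Var[\sin\varepsilon\mid\X=\x]$.

The function $m$ is estimated on $Q=[0,1]^d$, and conditions are imposed only on $D=[-1,2]^d$. After a change of origin and scale, this covers a neighborhood of any interior point of the support of $f$.

Let $K$ be a kernel, $\bH$ a bandwidth matrix with determinant $|\bH|$ and operator norm $\|\bH\|$, and $N=n|\bH|$. Let $\bq(\bu)$ be the vector of monomials of degree at most $p$, with first entry $1$, and let $\be_1$ be the first coordinate vector. With $\bU_i=\bH^{-1}(\X_i-\x)$, the local polynomial weights are
\[
W_i(\x)=\frac1N\,\be_1^T\hat\bS(\x)^{-1}\bq(\bU_i)K(\bU_i),\qquad
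\hat\bS(\x)=\frac1N\sum_{i=1}^nK(\bU_i)\bq(\bU_i)\bq(\bU_i)^T,
\]
and they are set to zero if $\hat\bS(\x)$ is singular. The estimator of \citet{MV} is
\[
\hat m_\bH(\x)=\arg\hat g_\bH(\x),\qquad \hat g_\bH(\x)=\sum_{i=1}^nW_i(\x)Y_i .
\]
Its circular mean squared error is $\CMSE_\bH(\x)=\E\{1-\cos[\hat m_\bH(\x)-m(\x)]\}$, where the expectation is also taken over the covariates.

The set $Z=\{\x\in Q:\ell(\x)=0\}$ will be called the \emph{singular set}. If $d\ge2$ and $g$ has a $2\times d$ Jacobian matrix $g'$, put
\[
J(\x)=\{\det[g'(\x)g'(\x)^T]\}^{1/2}.
\]
A zero $\z$ is \emph{nondegenerate} if $J(\z)>0$. Nondegenerate zeros are isolated when $d=2$, form curves when $d=3$, and persist under $C^1$-small perturbations of $g$. They are also the typical zeros: by Sard's theorem, if $g$ is smooth, then $g-a$ has no other zeros for almost every constant $a$.

A basic example, denoted by $P_*$, has $\X$ uniform on $D$ and the cardioid conditional density $\{1+2\,\mathrm{Re}[\overline{g_*(\x)}e^{\ii\theta}]\}/(2\pi)$, where
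\begin{equation}\label{eq:star}
g_*(\x)=\tfrac1{10}\{(x_1-\tfrac12)+\ii(x_2-\tfrac12)\}.
\end{equation}
For this law, $g=g_*$, $J=1/100$ and $\Sigma=\bI_2/2-g_*g_*^T$, whose eigenvalues exceed $1/4$.

\section{Properties of local polynomial type estimators}

The degree $p\ge0$ is arbitrary in this section. The following assumptions are used.

\begin{enumerate}
\item[(A1)] On $D$, the functions $f$, $g$ and $\Sigma$ are continuous, $f$ is positive and $\Sigma$ is nonsingular.
\item[(A2)] $K$ is an even, Lipschitz probability density supported in the unit ball.
\item[(A3)] $\bH$ is symmetric and positive definite, $\|\bH\|\to0$ and $N\to\infty$.
\item[(A4)] If $p$ is odd, $g\in C^r(D)$ with $r=p+1$. If $p$ is even, $f\in C^1(D)$ and $g\in C^r(D)$ with $r=p+2$.
\end{enumerate}

Nonsingularity of $\Sigma$ only excludes conditional laws carried by one or two points. No lower bound on $\ell$ is imposed.

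\subsection{Pointwise risk}\label{sec:point}

Let $g_\bH(\x)$ be the value at $\bu=\mathbf{0}$ of the least squares approximation of $\bu\mapsto g(\x+\bH\bu)$ by a polynomial of degree at most $p$, with weight $K(\bu)f(\x+\bH\bu)$. Let $K_{(p)}=\be_1^T\bS_0^{-1}\bq K$ be the equivalent kernel, where $\bS_0=\int K\bq\bq^T$. Define
\[
B_\bH(\x)=g_\bH(\x)-g(\x),\qquad v_\bH(\x)=\frac{R(K_{(p)})}{Nf(\x)},\qquad R(K_{(p)})=\int K_{(p)}^2 .
\]
The expansion of $B_\bH$ belongs to standard local polynomial theory \citep{RW,GLY}. It is recalled first, with the notation $g^{[k]}(\x;\mathbf{t})=\sum_{|\alpha|=k}\partial^\alpha g(\x)\mathbf{t}^\alpha/\alpha!$.

\begin{prop}\label{prop:bias}
Under {\rm(A1)--(A4)}, $B_\bH=b_\bH+o(\|\bH\|^r)$ uniformly on $Q$, where
\[
b_\bH(\x)=\int K_{(p)}(\bu)\Big\{g^{[r]}(\x;\bH\bu)+1_{\{p\ \mathrm{even}\}}\,g^{[p+1]}(\x;\bH\bu)\frac{\nabla^Tf(\x)\bH\bu}{f(\x)}\Big\}\,d\bu .
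\]
\end{prop}

Let $\xi_\x\sim N_2(0,\Sigma(\x))$, and consider the risk of a projected normal variable,
\[
G_\bH(\x)=\E\Big(1-\cos\big[\arg\{g_\bH(\x)+v_\bH^{1/2}(\x)\,\xi_\x\}-m(\x)\big]\Big).
\]
The next result needs neither differentiability nor any condition on $Z$.

\begin{theorem}\label{th:point}
Assume {\rm(A1)--(A3)}.
\begin{enumerate}
\item[(i)] As $n\to\infty$,
\[
\sup_{\x\in Q}\Big|\frac{\CMSE_\bH(\x)}{G_\bH(\x)}-1\Big|\to0 .
\]
\item[(ii)] Let $t_n\to\infty$, and let $\delta_n(\x)\in(-\pi,\pi]$ represent $\hat m_\bH(\x)-m(\x)$. Uniformly over the points of $Q$ at which $\ell\ge t_n(|B_\bH|+N^{-1/2})$,
\begin{gather*}
\E\delta_n=\im\Big(\frac{B_\bH}{g}\Big)\{1+o(1)\}+O\Big(\frac1{N\ell^2}\Big),\qquad
\Var\,\delta_n=\frac{v_\bH\sigma_1^2}{\ell^2}\{1+o(1)\},\\
\CMSE_\bH=\frac12\Big\{\im^2\Big(\frac{B_\bH}{g}\Big)+\frac{v_\bH\sigma_1^2}{\ell^2}\Big\}\{1+o(1)\}.
\end{gather*}
Along any sequence of such points, the standardized $\delta_n$ is asymptotically standard normal.
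\end{enumerate}
\end{theorem}

\begin{rem}
Part (ii) applies at every fixed point with $\ell(\x)>0$. If $\int\bu\bu^TK=\mu_2(K)\bI_d$, differentiation of $g=\ell e^{\ii m}$ gives, for the LL estimator,
\[
\im(b_\bH/g)=\tfrac12\mu_2(K)\tr(\bH^2\nabla^2m)+\mu_2(K)\,\nabla^Tm\,\bH^2\,\nabla\ell/\ell .
\]
For the NW estimator, $\ell$ is replaced by $\ell f$ in the last term. These are the leading bias terms in Theorems 1 and 2 of \citet{MV}, and $v_\bH\sigma_1^2/\ell^2$ is their variance term, here obtained for unconditional moments. The cases $d=1$, $p=2,3$ give the leading terms of their Theorems 3 and 4. Part (i) also covers the region where $\ell$ is comparable to, or smaller than, the error of $\hat g_\bH$.
\end{rem}

\subsection{Integrated risk}\label{sec:int}

Let $w\ge0$ be continuous on $\mathbb{R}^d$ and zero outside $Q$. The integrated circular error is
\[
\ICE_\bH=\int\{1-\cos[\hat m_\bH(\x)-m(\x)]\}\,w(\x)\,d\x .
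\]
One more assumption is needed.
\begin{enumerate}
\item[(A5)] $d\ge2$, and every point of $Z$ is a nondegenerate zero.
\end{enumerate}
If $w$ is positive at some point of $Z$, then $\int w/\ell^2=\infty$. The integral of the fixed-point asymptotic mean squared error is therefore infinite for every $\bH$, and it cannot serve as a global criterion. The correct expression is the following one, in which $\mathcal{S}$ is the $(d-2)$-dimensional surface measure on $Z$ (counting measure if $d=2$).

\begin{theorem}\label{th:int}
Assume {\rm(A1)--(A5)}, and put $\epsilon_n^2=\|\bH\|^{2r}+N^{-1}$. Then
\[
\E(\ICE_\bH)=\frac\pi2\log\frac1{\epsilon_n}\left[\int_Z\Big\{|b_\bH(\z)|^2+\frac{R(K_{(p)})}{n|\bH|f(\z)}\Big\}\frac{w(\z)}{J(\z)}\,d\mathcal{S}(\z)+o(\epsilon_n^2)\right].
\]
\end{theorem}

\begin{rem}
The leading term depends on the conditional law only through the derivatives of $g$ on $Z$. In particular, $\sigma_1^2$ no longer appears. For $\bH=h\bI_d$, the integral has the form $\mathcal{B}h^{2r}+\mathcal{V}/(nh^d)$. If $\mathcal{B}>0$, an asymptotically optimal global bandwidth is thus
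\[
h_{\rm opt}=\Big(\frac{d\,\mathcal{V}}{2r\,\mathcal{B}\,n}\Big)^{1/(2r+d)},
\]
and it is determined by the behavior of the model at the singular set alone.
\end{rem}

\subsection{Fluctuations of the integrated error}\label{sec:law}

For real responses, the integrated squared error of a kernel estimator is asymptotically equivalent to a deterministic sequence \citep{Hall}. For circular responses, this depends on the dimension.

\begin{theorem}\label{th:law}
Assume {\rm(A1)--(A5)}, with $\bH=h\bI_d$ and $h=c\,n^{-1/(2r+d)}$ for a constant $c>0$. Suppose that $w$ is positive at some point of $Z$.
\begin{enumerate}
\item[(i)] If $d\ge3$, then $\ICE_\bH/\E(\ICE_\bH)\to1$ in probability.
\item[(ii)] If $d=2$, then, in distribution,
\[
\frac{N}{\log N}\,\ICE_\bH\to\frac\pi4\sum_{\z\in Z}\frac{w(\z)}{J(\z)}\Big\{\frac1r\,\E|\Xi_\z|^2+\Big(1-\frac1r\Big)|\Xi_\z|^2\Big\}.
\]
The $\Xi_\z$ are independent normal vectors with means $N^{1/2}b_\bH(\z)$, which do not depend on $n$, and covariance matrices $R(K_{(p)})\Sigma(\z)/f(\z)$.
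\end{enumerate}
\end{theorem}

In the plane, a fixed share of the integrated error is therefore governed by the errors of $\hat g_\bH$ at finitely many points. This explains the cost of adaptation found in Section~\ref{sec:adapt}.

\section{Optimality and bandwidth selection}\label{sec:opt}

Of the previous assumptions, only (A2) is kept. Fix $0<f_0\le3^{-d}\le f_1$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\|g\|_\beta$ be the maximum of the supremum norms on $D$ of the partial derivatives of orders $0,\dots,k$ and of the $(\beta-k)$-H\"older constants of those of order $k$. Define
\begin{align*}
\cP(\beta,L)&=\{P: f_0\le f\le f_1\text{ on }D,\ \|g\|_\beta\le L\},\\
\cP_\kappa(\beta,L)&=\{P\in\cP(\beta,L):\ell+J\ge\kappa\text{ on }Q\}\qquad(d\ge2,\ \beta>1).
\end{align*}
The second class consists of models whose zeros are uniformly nondegenerate. For this class it is understood that $L\ge1$ and $0<\kappa\le1/200$, so that it contains $P_*$ and its small perturbations.

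Given a probability measure $\nu$ on $Q$, the loss and the risk of an estimator $\tilde m$ are
\[
\rho(\tilde m,m)=\int\{1-\cos(\tilde m-m)\}\,d\nu,\qquad \cR(\tilde m,P)=\E_P\,\rho(\tilde m,m).
\]
A point mass $\nu$ gives the pointwise risk, and Lebesgue measure gives the integrated risk. Finally, with the minimum taken to be $1$ where $\ell=0$, put
\[
\Psi_P(t)=\int\min(1,t^2/\ell^2)\,d\nu,\qquad \psi_n=n^{-\beta/(2\beta+d)}.
\]
The subscript $h$ stands for $\bH=h\bI_d$.

\subsection{Minimax rates}

The next theorem identifies $\Psi_P(\psi_n)$ as the local minimax rate, whatever the shape of the singular set.

\begin{theorem}\label{th:minimax}
Let $0<\beta\le p+1$ and $h=n^{-1/(2\beta+d)}$.
\begin{enumerate}
\item[(i)] $\cR(\hat m_h,P)\le C\,\Psi_P(\psi_n)$ for every $P\in\cP(\beta,L)$.
\item[(ii)] Let $\sigma,L_0>0$. Let $P_0\in\cP(\beta,L)$ have regression function $g_0$ and covariance $\Sigma_0$, with $\lambda_{\min}(\Sigma_0)\ge\sigma$ on $D$. Let $\mathcal{U}_n$ be the set of laws with the same design density as $P_0$ and with $\|g-g_0\|_\beta\le L_0$ and $\sup_D|g-g_0|\le\psi_n$. Then, with the infimum taken over all estimators,
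\[
c\,\Psi_{P_0}(\psi_n)\le\inf_{\tilde m}\sup_{P\in\mathcal{U}_n}\cR(\tilde m,P)\le\sup_{P\in\mathcal{U}_n}\cR(\hat m_h,P)\le C\,\Psi_{P_0}(\psi_n).
\]
\end{enumerate}
The constants $c,C>0$ do not depend on $n$, $\nu$, $P$ or $P_0$.
\end{theorem}

\begin{cor}\label{cor:minimax}
If $d\ge2$, $\beta>1$ and $\nu$ is Lebesgue measure, then
\[
\inf_{\tilde m}\sup_{P\in\cP_\kappa(\beta,L)}\cR(\tilde m,P)\asymp n^{-2\beta/(2\beta+d)}\log n .
\]
\end{cor}

\begin{rem}
Degenerate zeros are also covered by Theorem~\ref{th:minimax}. If $\nu(\ell\le t)\asymp t^\alpha$ as $t\to0$, the local minimax rate is $\psi_n^\alpha$ for $\alpha<2$, $\psi_n^2\log n$ for $\alpha=2$, and $\psi_n^2$ for $\alpha>2$. Nondegenerate zeros fall exactly at the critical exponent.
\end{rem}

\subsection{Unknown smoothness}\label{sec:adapt}

Consider the grid $\mathcal{G}_n=\{2^{-j}:j\ge1,\ n2^{-jd}\ge\log^2n\}$. For $\lambda\ge1$ and $h\in\mathcal{G}_n$, define
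\[
\hat v_h(\x)=\lambda\Big\{\sum_{i=1}^nW_i^2(\x)+\frac1{nh^d}\Big\},\qquad
\hat V(h)=\int\frac{\hat v_h}{\hat v_h+|\hat g_h|^2}\,d\nu .
\]
A bandwidth $h\in\mathcal{G}_n$ is called \emph{admissible} if
\[
\rho(\hat m_h,\hat m_{h'})\le72\,\{\hat V(h)+\hat V(h')\}\qquad\text{for all }h'\in\mathcal{G}_n\text{ with }h'\le h .
\]
The smallest grid point is always admissible. Let $\hat h$ minimize $\hat V$ among the admissible bandwidths, taking the largest in case of ties. This rule uses no information on $\beta$, $L$, $\kappa$, $f$ or $Z$.

\begin{theorem}\label{th:adapt}
The following statements hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] Let $\lambda=8\log n$ and $0<\beta\le p+1$. For every $d$, uniformly in $\nu$ and $P\in\cP(\beta,L)$,
\[
\cR(\hat m_{\hat h},P)\le C\,\Psi_P\big\{(\log n/n)^{\beta/(2\beta+d)}\big\}.
\]
\item[(ii)] Let $\lambda=1$, $0<\beta\le p+1$, and let $\nu$ be Lebesgue measure. If $d\ge3$ and $\beta>1$, then uniformly in $P\in\cP_\kappa(\beta,L)$,
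\[
\cR(\hat m_{\hat h},P)\le C\,\Psi_P(\psi_n)\le C'n^{-2\beta/(2\beta+d)}\log n .
\]
For every $d$, the risk is at most $C\psi_n^2$ over the laws in $\cP(\beta,L)$ with $\ell\ge\kappa$ on $Q$.
\item[(iii)] Let $d=2$, $\beta>1$, $\gamma>0$, and let $\nu$ be Lebesgue measure. There is $c>0$ such that every estimator with $\cR(\tilde m,P_*)\le n^{-\beta/(\beta+1)-\gamma}$ satisfies
\[
\sup_{P\in\cP_\kappa(\beta,L)}\cR(\tilde m,P)\ge c\,\Big(\frac{\log n}{n}\Big)^{\beta/(\beta+1)}\log n .
\]
If $\beta\le p+1$, the estimator in (i) attains this rate on $\cP_\kappa(\beta,L)$.
\end{enumerate}
\end{theorem}

\begin{rem}
The law $P_*$ belongs to $\cP_\kappa(\beta',L)$ for every $\beta'>1$. Hence any estimator that is rate optimal for some $\beta'>\beta$, even up to logarithmic factors, satisfies the hypothesis of (iii) for some $\gamma>0$. Adaptation in the plane therefore costs the factor $(\log n)^{\beta/(\beta+1)}$. By (ii), this cost disappears in higher dimensions and in the absence of zeros. Similar costs are known for losses at a point \citep{L90} and over shrinking neighborhoods \citep{CL}. Here the loss is integrated over a fixed cube.
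\end{rem}

\begin{rem}
For a point mass at $\x$, part (i) gives the bound $C\ell^{-2}(\x)(\log n/n)^{2\beta/(2\beta+d)}$, in any dimension and with unknown design density. The closest earlier bound, Theorem 3.6 of \citet{NPR}, is for $d=1$ and a known design distribution. It has the smallest nonzero value among $|m_1(x)|$ and $|m_2(x)|$ in place of $\ell(x)$.
\end{rem}

\section{A worked example}\label{sec:ex}

Take $d=2$ and the law $P_*$ of (\ref{eq:star}), which has a single vortex at $\z=(1/2,1/2)$, and let $w(\z)=1$. Consider the LL estimator with the Epanechnikov kernel $K(\bu)=2(1-\|\bu\|^2)_+/\pi$ and $h=c\,n^{-1/6}$. In this case, $r=2$, $b_\bH=0$, $R(K_{(1)})=4/(3\pi)$, $f=1/9$, $J=1/100$ and $\Sigma(\z)=\bI_2/2$.

At every fixed $\x\ne\z$, the risk is of order $n^{-2/3}$. On the other hand, Theorems~\ref{th:int} and \ref{th:law} give
\[
\E(\ICE_\bH)\sim\frac{200}{c^2}\,\frac{\log n}{n^{2/3}},\qquad
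\frac{\ICE_\bH}{\E(\ICE_\bH)}\to\frac{1+\mathcal{X}}2\quad\text{in distribution},
\]
where $\mathcal{X}$ is a standard exponential variable. The relative variation of the integrated error between samples thus persists as $n$ grows.

\section*{Discussion}

The fixed-point theory of multivariate circular regression has been extended to models in which the mean resultant length vanishes. Nondegenerate zeros occupy a set of measure zero, yet they determine the leading term of the integrated risk, the optimal global bandwidth and the minimax rate. In the plane, they also make adaptation costly.

The constants in Theorems~\ref{th:point}--\ref{th:law} are exact, whereas Theorems~\ref{th:minimax} and \ref{th:adapt} are sharp only in order. In Theorem~\ref{th:int}, the contribution of the regions far from $Z$ is smaller only by a logarithmic factor, so integrating $G_\bH$ may be preferable at moderate sample sizes. The constants in the bandwidth selector were chosen to keep the proof simple, and no numerical study has been carried out. Their calibration, and the treatment of dependent errors, are left for future work.

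\section*{Appendix. Proofs}

Positive constants $c$ and $C$ may change from line to line, and cubes have sides parallel to the axes. Write $\dir a=e^{\ii\arg a}$. Since $\big||a|\dir b-a\big|\le\big||a|-|b|\big|+|b-a|$, all $a,b\in\mathbb{C}$ satisfy
\begin{equation}\label{eq:dir}
\begin{gathered}
|a|\,|\dir b-\dir a|\le2|b-a|,\\
1-\cos(\arg b-\arg a)=\tfrac12|\dir b-\dir a|^2\le2\min(1,|b-a|^2/|a|^2),
\end{gathered}
\end{equation}
where the minimum is $1$ if $a=0$. The identity in (\ref{eq:dir}) also shows that $\rho^{1/2}$ satisfies the triangle inequality.

Two lemmas are needed. For the first one, suppose that (A2) holds, $0<f_0\le f\le f_1$ on $D$, $\|\bH\|\le1$, $N\ge1$ and $\x\in Q$. The matrix $\bS(\x)=\E\hat\bS(\x)=\int K\bq\bq^Tf(\x+\bH\bu)\,d\bu$ has smallest eigenvalue at least $2s_0$, where $s_0=f_0\lambda_{\min}(\bS_0)/2>0$. Define the event $\cE_\x=\{\|\hat\bS(\x)-\bS(\x)\|\le s_0\}$ and
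\[
\eta_n(\x)=\frac{\hat g_\bH(\x)-g_\bH(\x)}{v_\bH^{1/2}(\x)}1_{\cE_\x},\qquad
\eta_n^0(\x)=\frac{\sum_iK_{(p)}(\bU_i)\{Y_i-g(\X_i)\}}{\{NR(K_{(p)})f(\x)\}^{1/2}} .
\]

\begin{lemma}\label{lem:lp}
(a) $\Pr\{\|\hat\bS(\x)-\bS(\x)\|>s_0/2\}\le Ce^{-cN}$. On $\cE_\x$, the weights reproduce polynomials of degree at most $p$, $\sum_i|W_i|\le C$ and $\sum_iW_i^2\le C/N$. The constants depend only on $d,p,K,f_0,f_1$.

(b) Under {\rm(A1)--(A3)}, uniformly on $Q$, $\E|\eta_n|^8\le C$, $|\E\eta_n|\le CN^{-1/2}$ and $\E|\eta_n-\eta_n^0|^2\to0$.

(c) Under {\rm(A1)--(A3)}, if $\x_n\to\x$ in $Q$, then $\eta_n(\x_n)\to\xi_\x$ in distribution. For finitely many such sequences at mutual distances greater than $2\|\bH\|$, the convergence is joint and the limits are independent.
\end{lemma}

\begin{proof}
Each entry of $N\hat\bS$ is a sum of $n$ independent bounded terms, each nonzero with probability at most $C|\bH|$. Bernstein's inequality gives the probability bound. On $\cE_\x$, $\|\hat\bS^{-1}\|\le1/s_0$, so polynomials are reproduced and $|W_i|\le CK(\bU_i)/N$. Moreover, $\sum_iK(\bU_i)/N=\hat\bS_{11}\le C$. This proves (a).

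Let $\boldsymbol\theta$ be the coefficient vector of the polynomial defining $g_\bH(\x)$. It is bounded, and on $\cE_\x$,
\[
\hat g_\bH-g_\bH=\be_1^T\hat\bS^{-1}\bT,\qquad
\bT=\frac1N\sum_iK(\bU_i)\bq(\bU_i)\{Y_i-\bq(\bU_i)^T\boldsymbol\theta\}.
\]
The normal equations for $\boldsymbol\theta$ say that the summands are centered. Rosenthal's inequality gives $\E\|\bT\|^8+\E\|\hat\bS-\bS\|^8\le CN^{-4}$, and hence $\E|\eta_n|^8\le C$. On $\cE_\x$, $\|\hat\bS^{-1}-\bS^{-1}\|\le C\|\hat\bS-\bS\|$. Together with (a), this shows that $\eta_n$ differs from the centered variable $v_\bH^{-1/2}\be_1^T\bS^{-1}\bT$ by $O(N^{-1/2})$ in $L^2$, which bounds $\E\eta_n$.

By uniform continuity, $\bS(\x)\to f(\x)\bS_0$ and $\boldsymbol\theta\to g(\x)\be_1$ uniformly. Thus $v_\bH^{-1/2}\be_1^T\bS^{-1}\bT-\eta_n^0$ is a sum of $n$ independent centered terms, each of size $o(N^{-1/2})$ and nonzero with probability $O(|\bH|)$. Its second moment tends to zero, which completes (b).

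The summands of $\eta_n^0(\x_n)$ are centered and of size $O(N^{-1/2})$, and the covariance matrix of their sum tends to $\Sigma(\x)$. Sums over disjoint windows are uncorrelated. Part (c) follows from (b) and the multivariate Lindeberg theorem.
\end{proof}

\begin{lemma}\label{lem:geo}
Let $d\ge2$, $g\in C^1(D)$ and $\ell+J\ge\kappa>0$ on $Q$.

(a) For every cube $A\subset Q$ of side $s$ and every $t\in(0,1]$,
\[
\vol\{\x\in A:\ell\le t\}\le Cs^{d-2}t^2,\qquad \int_A\min(1,t^2/\ell^2)\,d\x\le Cs^{d-2}t^2\log(e/t).
\]
The constant depends only on $d$, $\kappa$, a bound for $g'$ and its modulus of continuity.

(b) Let $F(\x,\omega)$ be continuous for $\x\in\mathbb{R}^d$, $|\omega|=1$, and zero for $\x\notin Q$. As $t\to0$,
\[
\frac1{\log(1/t)}\int_{\{\ell>t\}}\frac{F(\x,\dir g(\x))}{\ell^2(\x)}\,d\x\to\int_Z\int_0^{2\pi}F(\z,e^{\ii\phi})\,d\phi\,\frac{d\mathcal{S}(\z)}{J(\z)} .
\]
The convergence is uniform over bounded equicontinuous families of such functions.
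\end{lemma}

\begin{proof}
(a) The volume bound is trivial for $t>\kappa/2$. By subdivision, it suffices to treat cubes of side less than a small constant. Let $t\le\kappa/2$, and suppose that $\ell(\x_0)\le t$ for some $\x_0\in A$. Then $J(\x_0)\ge\kappa/2$. By the Cauchy--Binet formula, some $2\times2$ submatrix of $g'(\x_0)$ has determinant at least $\kappa/(2d)$ in absolute value, and so has smallest singular value at least some $c>0$.

If $s$ is small enough, continuity of $g'$ gives $|g(\x)-g(\x')|\ge c\|\x-\x'\|/2$ whenever $\x,\x'\in A$ differ only in the two corresponding coordinates. Each such planar section of $A$ therefore meets $\{\ell\le t\}$ in a set of diameter at most $4t/c$. Fubini's theorem gives the volume bound. The integral in (a) is then at most $\int_0^1\min(s^d,Cs^{d-2}t^2/y)\,dy$, which gives the second bound.

(b) Away from $Z$, the integrand is bounded. By a partition of unity and a relabeling of coordinates, $F$ may be assumed to have compact support in a neighborhood on which $\x\mapsto(g(\x),x_3,\dots,x_d)$ is a $C^1$ diffeomorphism. Let $j$ be its absolute Jacobian. Change variables, and write $g=ye^{\ii\phi}$. The integral becomes
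\[
\int_t^1\Phi(y)\frac{dy}y,\qquad \Phi(y)=\int_0^{2\pi}\!\!\int\frac Fj\,dx_3\cdots dx_d\,d\phi .
\]
Since $\Phi$ is bounded and continuous, the limit is $\Phi(0)$. Locally, the zero set is a graph over $(x_3,\dots,x_d)$ with surface element $(J/j)\,dx_3\cdots dx_d$, so $\Phi(0)$ is the stated integral. By (a), the left-hand side in (b) is bounded by $C\sup|F|$ for $t\le1/2$. Uniformity then follows from the Arzel\`a--Ascoli theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Put $\tilde f(\bu)=f(\x+\bH\bu)/f(\x)$. Then $g_\bH(\x)=\int kK\tilde f\,g(\x+\bH\bu)\,d\bu$, where $k$ is the polynomial of degree at most $p$ that solves
\begin{equation}\label{eq:rep}
\int k(\bu)K(\bu)\tilde f(\bu)\bu^\alpha\,d\bu=1_{\{\alpha=0\}},\qquad|\alpha|\le p .
\end{equation}
The matrix of this system has a uniformly bounded inverse. For $\tilde f=1$, the solution $k_0$ is even and $k_0K=K_{(p)}$. Hence $kK\tilde f=K_{(p)}+o(1)K$. Taylor's formula of order $p+1$ and (\ref{eq:rep}) give the result for odd $p$.

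For even $p$, $\tilde f=1+a+o(\|\bH\|)$ with $a(\bu)=\nabla^Tf(\x)\bH\bu/f(\x)$. For $|\alpha|\le p$, one has $\int K_{(p)}a\,\bu^\alpha=0$. This follows from parity if $|\alpha|$ is even. If $|\alpha|$ is odd, it holds because $a\,\bu^\alpha$ has degree at most $p$ and vanishes at the origin. Thus $k_0$ solves (\ref{eq:rep}) up to $o(\|\bH\|)$, and $kK\tilde f=K_{(p)}(1+a)+o(\|\bH\|)K$. Now apply Taylor's formula of order $p+2$, using (\ref{eq:rep}) for the terms of degree at most $p$, and note that $\int K_{(p)}g^{[p+1]}(\x;\bH\bu)\,d\bu=0$ by parity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:point}]
It suffices to show that, for any points $\x_n\in Q$, every subsequence has a further subsequence along which the assertions hold. So assume that $\x_n\to\x$, and evaluate all functions at $\x_n$. Put $a_n=g_\bH/v_\bH^{1/2}$ and $e_n=e^{\ii m}$. Then $|a_n|\le CN^{1/2}$, and
\begin{equation}\label{eq:two}
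\begin{aligned}
2\,\CMSE_\bH&=\E|\dir(a_n+\eta_n)-e_n|^2+O(e^{-cN}),\\
2\,G_\bH&=\E|\dir(a_n+\xi_{\x_n})-e_n|^2 .
\end{aligned}
\end{equation}
Both $\eta_n$ and $\xi_{\x_n}$ converge in distribution to $\xi_\x$ and have bounded eighth moments.

Suppose first that $a_n\to a\in\mathbb{C}$ and $e_n\to e_\infty$. Since $\xi_\x$ has a density and $\dir$ is continuous off the origin, both expressions in (\ref{eq:two}) tend to $\E|\dir(a+\xi_\x)-e_\infty|^2>0$.

Suppose next that $|a_n|\to\infty$ and $\dir a_n\to\omega$. The maps $y\mapsto|a_n|\{\dir(a_n+y)-\dir a_n\}$ converge locally uniformly to $y\mapsto\ii\omega\im(\bar\omega y)$, and they are bounded by $2|y|$ in view of (\ref{eq:dir}). Let $T_n$ be the value of this map at $\eta_n$. By uniform integrability,
\[
\E T_n\to0,\qquad \E|T_n|^2\to s^2:=\Var\im(\bar\omega\xi_\x)>0 .
\]
With $c_n=|a_n|(\dir a_n-e_n)$, and since $Ne^{-cN}\to0$,
\begin{equation}\label{eq:far}
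2|a_n|^2\,\CMSE_\bH=\E|T_n+c_n|^2+o(1)=(|c_n|^2+s^2)\{1+o(1)\}.
\end{equation}
This holds whether or not $c_n$ is bounded. The same computation applies to $G_\bH$, which proves (i).

In (ii), $B_\bH/g\to0$ and $|a_n|^2\sim\ell^2/v_\bH\to\infty$, so the second case applies. Also,
\[
\alpha_n:=\arg(1+B_\bH/g)=\im(B_\bH/g)\{1+o(1)\}\to0 .
\]
Hence $e_n\to\omega$, $\sigma_1^2(\x_n)\to s^2$ and $|c_n|=|a_n\alpha_n|\{1+o(1)\}$. The formula for $\CMSE_\bH$ follows from (\ref{eq:far}).

On $\cE_{\x_n}$, one has $|\delta_n-\alpha_n-\im(\eta_n/a_n)|\le C|\eta_n/a_n|^2$. This is Taylor's formula if $|\eta_n/a_n|\le1/2$, and it follows from boundedness of the angles otherwise. As $e^{-cN}\le C|a_n|^{-4}$,
\[
\delta_n=\alpha_n+\im(\eta_n/a_n)+R_n,\qquad\E R_n^2\le C|a_n|^{-4}.
\]
By Lemma~\ref{lem:lp}, $|\E\eta_n/a_n|\le C|a_n|^{-2}$, and $|a_n|\im(\eta_n/a_n)\to N(0,s^2)$ with convergence of second moments. The remaining assertions follow.
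\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:int}]
By compactness, (A5) implies the hypothesis of Lemma~\ref{lem:geo}. All integrals below are over subsets of $Q$. Write $\epsilon=\epsilon_n$, $\Lambda=\log(1/\epsilon)$ and
\[
\Gamma_n=\frac{\hat g_\bH-g}\epsilon1_{\cE_\x}=\frac{B_\bH1_{\cE_\x}+v_\bH^{1/2}\eta_n}{\epsilon},\qquad
q_n=\frac w2\im^2(e^{-\ii m}\Gamma_n).
\]
The eighth moments of $\Gamma_n$ are uniformly bounded. For all $y\in\mathbb{C}$,
\[
|1-\cos\arg(1+y)-\tfrac12\im^2y|\le C|y|^3 ,
\]
whatever value is assigned to the angle at $y=-1$. Apply this with $y=\epsilon\Gamma_n/g$ on $\{\ell>\epsilon\}$. Lemma~\ref{lem:geo}(a) gives $\vol\{\ell\le\epsilon\}\le C\epsilon^2$ and, by summing over dyadic ranges of $\ell$, $\int_{\{\ell>\epsilon\}}\ell^{-3}\le C/\epsilon$. Also, $\Pr(\cE_\x^c)\le C\epsilon^2$. Therefore
\begin{equation}\label{eq:quad}
\E\Big|\epsilon^{-2}\,\ICE_\bH-\int_{\{\ell>\epsilon\}}\frac{q_n}{\ell^2}\,d\x\Big|\le C .
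\end{equation}

By Proposition~\ref{prop:bias} and Lemma~\ref{lem:lp}, $\E q_n(\x)=F_n(\x,\dir g(\x))+o(1)$ uniformly, where
\[
F_n(\x,\omega)=\frac{w(\x)}{2\epsilon^2}\big\{\im^2[\bar\omega b_\bH(\x)]+v_\bH(\x)\,\E\im^2(\bar\omega\xi_\x)\big\}.
\]
The term $o(1)$ contributes $o(\Lambda)$ to the integral, because $\int_{\{\ell>\epsilon\}}\ell^{-2}\le C\Lambda$. The functions $F_n$ are bounded and equicontinuous, so Lemma~\ref{lem:geo}(b) applies. Finally, $\int_0^{2\pi}\im^2(e^{-\ii\phi}y)\,d\phi=\pi|y|^2$, and $\E|\xi_\z|^2=1-\ell^2(\z)=1$ on $Z$. Hence
\[
\int_0^{2\pi}F_n(\z,e^{\ii\phi})\,d\phi=\frac{\pi w(\z)}{2\epsilon^2}\{|b_\bH(\z)|^2+v_\bH(\z)\},
\]
which gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}]
Keep the previous notation. Now $N\epsilon^2$ is constant, $\epsilon\asymp h^r$ and $\Lambda\sim\frac12\log N$. The covariance of $q_n(\x)$ and $q_n(\x')$ is bounded. By Lemma~\ref{lem:lp}(c), the moment bounds and a subsequence argument, it tends to zero uniformly over $\|\x-\x'\|>2h$. Consequently, for nonrandom $A\subset Q\cap\{\ell>\epsilon\}$,
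\begin{equation}\label{eq:var}
\Var\int_A\frac{q_n}{\ell^2}\le o(\Lambda^2)+C\Lambda\sup_{\x\in Q}\int_{A\cap\{\|\x'-\x\|\le2h\}}\frac{d\x'}{\ell^2(\x')} .
\end{equation}
If $d\ge3$, take $A=Q\cap\{\ell>\epsilon\}$. The supremum is $O(h^{d-2}\Lambda)$ by Lemma~\ref{lem:geo}(a), so the variance is $o(\Lambda^2)$. The mean is of exact order $\Lambda$ by Theorem~\ref{th:int}, and (i) follows from (\ref{eq:quad}).

Let $d=2$, so that $Z$ is finite. Put $s_n=h\Lambda^{-1/4}$. Since $r\ge2$, $s_n/\epsilon\to\infty$ and $\log(1/s_n)/\Lambda\to1/r$. For $A=Q\cap\{\ell>s_n\}$, the supremum in (\ref{eq:var}) is at most $Ch^2/s_n^2=C\Lambda^{1/2}$. Using Lemma~\ref{lem:geo}(b) for the mean,
\[
\frac1\Lambda\int_{\{\ell>s_n\}}\frac{q_n}{\ell^2}=\frac\pi{2r}\sum_{\z\in Z}\frac{w(\z)}{J(\z)}\E|\Gamma_n(\z)|^2+o_P(1).
\]

For large $n$, every $\x\in Q$ with $\ell(\x)\le s_n$ lies within $Cs_n=o(h)$ of exactly one $\z\in Z$, by compactness and the inverse function theorem. As $K_{(p)}$ is Lipschitz, $\eta_n^0(\x)-\eta_n^0(\z)$ is a sum of independent centered terms of size $o(N^{-1/2})$, each nonzero with probability $O(h^2)$. With Lemma~\ref{lem:lp}(b) and Proposition~\ref{prop:bias}, this gives $\E|\Gamma_n(\x)-\Gamma_n(\z)|^2\to0$ uniformly over such $\x$.

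Replacing $\Gamma_n(\x)$ by $\Gamma_n(\z)$ thus changes the integral over $\{\epsilon<\ell\le s_n\}$ by $o(\Lambda)$ in $L^1$. What remains near each $\z$ is a quadratic form in $\Gamma_n(\z)$. Its coefficients are given by Lemma~\ref{lem:geo}(b), applied with a cutoff around $\z$ at $t=\epsilon$ and at $t=s_n$. Hence
\[
\frac1\Lambda\int_{\{\epsilon<\ell\le s_n\}}\frac{q_n}{\ell^2}=\frac\pi2\Big(1-\frac1r\Big)\sum_{\z\in Z}\frac{w(\z)}{J(\z)}|\Gamma_n(\z)|^2+o_P(1).
\]
By Lemma~\ref{lem:lp}, the vectors $N^{1/2}\epsilon\,\Gamma_n(\z)$ converge jointly to the $\Xi_\z$, with convergence of second moments. The last two displays and (\ref{eq:quad}) prove (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
\emph{Upper bounds.} For $P\in\cP(\beta,L)$ and any scalar bandwidth $h$ allowed in Lemma~\ref{lem:lp}(a), Taylor's formula gives
\begin{equation}\label{eq:cb}
\Big|\sum_iW_i(\x)g(\X_i)-g(\x)\Big|\le C_1h^\beta\qquad\text{on }\cE_\x .
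\end{equation}
Given the covariates, $\hat g_h(\x)$ has total variance at most $\sum_iW_i^2$. For the bandwidth in the statement, $h^{2\beta}=1/N=\psi_n^2$, and so $\E(|\hat g_h-g|^21_{\cE_\x})\le C\psi_n^2$. By (\ref{eq:dir}),
\[
\CMSE_h(\x)\le C\min\{1,\psi_n^2/\ell^2(\x)\}+Ce^{-cN}.
\]
The last term is absorbed by the first because $\ell\le1$. Integration gives (i). On $\mathcal{U}_n$, $\max(|g_0|,\psi_n)\le2\max(\ell,\psi_n)$, so $\Psi_P(\psi_n)\le4\Psi_{P_0}(\psi_n)$. The upper bound in (ii) follows from (i) with radius $L+L_0$.

\emph{Perturbations.} Let $\Delta:\mathbb{R}^d\to\mathbb{R}^2$ vanish outside $D$, with $|\Delta|\le\sigma/4$. Define $P_\Delta$ by
\[
\frac{dP_\Delta}{dP_0}(\x,y)=1+\Delta(\x)^T\Sigma_0^{-1}(\x)\{y-g_0(\x)\}\in[\tfrac12,\tfrac32]
\]
for $\x\in D$, and by density $1$ elsewhere. This law has the same design density as $P_0$ and regression function $g_0+\Delta$. Moreover,
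\begin{equation}\label{eq:chi}
\chi^2(P_\Delta,P_{\Delta'})\le2\int_D(\Delta-\Delta')^T\Sigma_0^{-1}(\Delta-\Delta')f\le\frac{2f_1}\sigma\int|\Delta-\Delta'|^2 .
\end{equation}

\emph{Lower bound.} A version of Assouad's method is used \citep[see][]{Tsy}. Let $\varphi$ be smooth, with values in $[0,1]$, equal to $1$ on $[-1/4,1/4]^d$ and supported in $(-1/2,1/2)^d$. Put $\delta=c_0\psi_n$, with $c_0\le1$ to be chosen.

Call $\x_j+h[-1/4,1/4]^d$ the core of a point $\x_j$. The cores of the $2^d$ lattices $h(\mathbb{Z}^d+\mathbf{s})$, $\mathbf{s}\in\{0,1/2\}^d$, cover $\mathbb{R}^d$. Choose a lattice whose cores carry at least a fraction $2^{-d}$ of the integral $\Psi_{P_0}(\delta)$, and keep the points $\x_j$ whose cores meet $Q$. Let
\[
\Delta_\tau(\x)=\delta\sum_j\tau_j\,\varphi\{(\x-\x_j)/h\},\qquad\tau_j\in\{1,-1,\ii,-\ii\}.
\]
The summands have disjoint supports in $D$, and $\|\Delta_\tau\|_\beta\le Cc_0$. For small $c_0$, all the laws $P_{\Delta_\tau}$ are defined and belong to $\mathcal{U}_n$. If $\tau$ and $\tau'$ differ in one coordinate, (\ref{eq:chi}) is at most $8f_1c_0^2/(\sigma n)$, which is at most $1/(2n)$ for small $c_0$. The Kullback--Leibler divergence between the laws of the two samples is then at most $1/2$. By Pinsker's inequality, so is their total variation distance.

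Fix $\x\in Q$ in the core of $\x_j$, and put $a=g_0(\x)$. Choose $t\in\{1,\ii\}$ with $|\im(\bar at)|\ge|a|/\sqrt2$. Note that
\[
(a+\delta t)\overline{(a-\delta t)}=|a|^2-\delta^2+2\ii\delta\im(\bar at).
\]
If $|a|<\delta$, the angle between $a+\delta t$ and $a-\delta t$ exceeds $\pi/2$. If $|a|\ge\delta$, the product is nonzero with modulus at most $2|a|^2$, so the sine of that angle is at least $\delta/(\sqrt2|a|)$. In both cases,
\[
\vartheta:=|\dir(a+\delta t)-\dir(a-\delta t)|^2\ge\tfrac12\min(1,\delta^2/|a|^2).
\]
For any estimate, the cosine losses with respect to these two directions add up to at least $\vartheta/4$. With the other coordinates of $\tau$ fixed, the risks at $\x$ under $\tau_j=t$ and $\tau_j=-t$ therefore add up to at least $\vartheta/8$. Under the uniform prior on $\tau$, the average risk at $\x$ is at least $\vartheta/32$. Integration over the cores gives the lower bound $2^{-d}\Psi_{P_0}(\delta)/64\ge2^{-d}c_0^2\Psi_{P_0}(\psi_n)/64$.
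\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Take $p\ge\beta-1$. By Lemma~\ref{lem:geo}(a), uniformly over $\cP_\kappa(\beta,L)$,
\begin{equation}\label{eq:psi}
\Psi_P(t)\le Ct^2\log(e/t),\qquad0<t\le1 .
\end{equation}
The upper bound follows from Theorem~\ref{th:minimax}(i). By Lemma~\ref{lem:geo}(b), $\Psi_{P_*}(t)\ge ct^2\log(1/t)$ for small $t$. Since $\beta>1$, $\|g_*\|_\beta\le1/4$ and $J=1/100$ under $P_*$, the neighborhood $\mathcal{U}_n$ of $P_*$ lies in $\cP_\kappa(\beta,L)$ when $L_0$ is small. Theorem~\ref{th:minimax}(ii) gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adapt}]
\emph{Step 1: a deterministic bound.} Put $\Delta_h=\hat g_h-g$ and
\[
V(h)=\int\frac{\hat v_h}{\hat v_h+\ell^2}\,d\nu,\qquad
d\pi_h=\frac{\hat v_h\,d\nu}{(\hat v_h+\ell^2)V(h)},\qquad
A_h=\int\frac{|\Delta_h|^2}{\hat v_h}\,d\pi_h .
\]
The probability measure $\pi_h$ depends on the sample only through the covariates. Since $\min(1,|\Delta_h|^2/\ell^2)\le(\hat v_h+|\Delta_h|^2)/(\hat v_h+\ell^2)$, inequality (\ref{eq:dir}) yields
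\[
\rho(\hat m_h,m)\le2(1+A_h)V(h).
\]
The ratio of $\hat v_h+\ell^2$ to $\hat v_h+|\hat g_h|^2$ and its reciprocal are both at most $2(1+|\Delta_h|^2/\hat v_h)$. Integrating with respect to $\pi_h$, and using Jensen's inequality for the lower bound,
\[
\frac{V(h)}{2(1+A_h)}\le\hat V(h)\le2(1+A_h)V(h).
\]
Thus $A_h\le2$ implies $\rho(\hat m_h,m)\le36\hat V(h)$ and $\hat V(h)\le6V(h)$.

Suppose that $A_h\le2$ for all grid points $h\le h_*$, for some $h_*\in\mathcal{G}_n$. By the triangle inequality for $\rho^{1/2}$, $h_*$ is admissible, and so $\hat V(\hat h)\le\hat V(h_*)$. Admissibility of the larger of $\hat h$ and $h_*$ gives $\rho(\hat m_{\hat h},\hat m_{h_*})\le144\hat V(h_*)$. Therefore
\begin{equation}\label{eq:oracle}
\rho(\hat m_{\hat h},m)\le360\,\hat V(h_*)\le2160\,V(h_*).
\end{equation}

\emph{Step 2: the design and the bias.} Let $\cE$ be the intersection of the events $\cE_\x$ over $\x\in Q$ and $h\in\mathcal{G}_n$. Both $\hat\bS$ and $\bS$ are Lipschitz in $\x$, with constant $Ch^{-d-1}\le Cn^2$. Apply Lemma~\ref{lem:lp}(a) on a net of mesh $n^{-3}$. Since $nh^d\ge\log^2n$ and the grid has $O(\log n)$ points, $\Pr(\cE^c)\le1/n$ for large $n$.

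Let $h_*$ be the largest grid point with $C_1h^\beta\le\frac16\{\lambda/(nh^d)\}^{1/2}$, where $C_1>0$ is the constant in (\ref{eq:cb}). For large $n$, it exists and $h_*\asymp(\lambda/n)^{1/(2\beta+d)}$. On $\cE$, $\hat v_h\asymp\lambda/(nh^d)$, and hence
\begin{equation}\label{eq:V}
V(h_*)\le C\,\Psi_P\{(\lambda/n)^{\beta/(2\beta+d)}\}.
\end{equation}
Define
\[
\zeta_h(\x)=\Big\{\frac\lambda{\hat v_h(\x)}\Big\}^{1/2}\sum_iW_i(\x)\{Y_i-g(\X_i)\},\qquad M_h=\int|\zeta_h|^2\,d\pi_h .
\]
On $\cE$ and for $h\le h_*$, Minkowski's inequality gives $A_h^{1/2}\le1/6+(M_h/\lambda)^{1/2}$. In particular, $M_h\le3\lambda/2$ implies $A_h\le2$. It will be shown that, on $\cE$,
\begin{equation}\label{eq:tail}
\Pr(M_h>3\lambda/2\mid\X_1,\dots,\X_n)\le Cn^{-3/2},\qquad h\in\mathcal{G}_n,\ h\le h_* .
\end{equation}
Then (\ref{eq:oracle}) and (\ref{eq:V}) hold outside an event of probability $O(1/n)$. As $\rho\le2$ and $\Psi_P(\psi_n)\ge\psi_n^2\ge1/n$, that event only affects the constant. Parts (i) and (ii) follow, using (\ref{eq:psi}), or $\Psi_P(t)\le t^2/\kappa^2$ when $\ell\ge\kappa$.

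\emph{Step 3: proof of (\ref{eq:tail}).} Expectations in this step are conditional on the covariates. The squared coefficients of $\zeta_h(\x)$ add up to at most $1$, so $\E|\zeta_h(\x)|^2\le1$ and $\E M_h\le1$. By Hoeffding's lemma, each real coordinate $U$ of $\zeta_h(\x)$ satisfies $\E e^{sU}\le e^{s^2/2}$ for all $s$, and hence $\E e^{U^2/4}\le\sqrt2$. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:exp}
\E e^{|\zeta_h(\x)|^2/8}\le\sqrt2,\qquad\E e^{M_h/8}\le\sqrt2 .
\end{equation}
For $\lambda=8\log n$, (\ref{eq:tail}) follows from Markov's inequality.

In the setting of (ii), divide $Q$ into cubes $Q_j$ of side $h$, and put $t^2=1/(nh^d)\in[1/n,1]$. Since $\ell\le1$, $V(h)\ge t^2/2$. If $d\ge3$ and $P\in\cP_\kappa(\beta,L)$, Lemma~\ref{lem:geo}(a) gives $\pi_h(Q_j)\le Ch^{d-2}\log n$. If $\ell\ge\kappa$, then $\pi_h(Q_j)\le Ch^d$. In both cases, for $h\le h_*$,
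\[
\max_j\pi_h(Q_j)\le Cn^{-1/(2\beta+d)}\log n .
\]
Write $M_h=\sum_jM_{h,j}$, where $M_{h,j}=\int_{Q_j}|\zeta_h|^2d\pi_h$. By (\ref{eq:exp}) and Minkowski's inequality, $\|M_{h,j}\|_{L^k}\le C_k\pi_h(Q_j)$ for every $k\ge2$. Group the cubes into $4^d$ classes according to their integer coordinates modulo $4$. Cubes in one class are at distance at least $3h$, so the corresponding $M_{h,j}$ involve disjoint sets of responses and are independent. The Marcinkiewicz--Zygmund inequality, applied in each class, gives
\[
\|M_h-\E M_h\|_{L^k}\le C_k\Big\{\sum_j\pi_h(Q_j)^2\Big\}^{1/2}\le C_k\max_j\pi_h(Q_j)^{1/2}.
\]
Markov's inequality with a fixed $k>3(2\beta+d)$ proves (\ref{eq:tail}) for $\lambda=1$.

\emph{Step 4: proof of (iii).} Attainability follows from (i) and (\ref{eq:psi}). For the lower bound, let $\z=(1/2,1/2)$, $h=(\log n/n)^{1/(2\beta+2)}$ and $\delta=c_0h^\beta$. Let $P_\Delta$ be the perturbation of $P_*$ constructed in the proof of Theorem~\ref{th:minimax}, with the real function $\Delta(\x)=\delta\varphi\{(\x-\z)/h\}$. If $c_0$ is small enough, then $P_\Delta\in\cP_\kappa(\beta,L)$ and, by (\ref{eq:chi}),
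\begin{equation}\label{eq:chi2}
1+\chi^2(P_\Delta^n,P_*^n)\le\exp(Cn\delta^2h^2)=n^{Cc_0^2}\le n^{\gamma/2}.
\end{equation}

Identify $\x-\z$ with $y\in\mathbb{C}$. For $|y|\le h/4$, the two circular regression functions are $m_*=\arg y$ and $m_\Delta=\arg(y+10\delta)$. Thus, for $10\delta<|y|\le h/4$,
\[
1-\cos(m_\Delta-m_*)\ge\frac12\sin^2(m_\Delta-m_*)=\frac{(10\delta\im y)^2}{2|y|^2|y+10\delta|^2}\ge\frac{(10\delta)^2\sin^2(\arg y)}{8|y|^2}.
\]
Integrating over this annulus, and using $\beta>1$,
\[
\rho_n:=\rho(m_\Delta,m_*)\ge c\,\delta^2\log\frac h{40\delta}\ge c\Big(\frac{\log n}n\Big)^{\beta/(\beta+1)}\log n .
\]
Let $\mathcal{A}=\{\rho(\tilde m,m_*)\ge\rho_n/4\}$. The hypothesis on $\tilde m$ and Markov's inequality give $P_*^n(\mathcal{A})\le Cn^{-\gamma}$. By (\ref{eq:chi2}) and the Cauchy--Schwarz inequality, $P_\Delta^n(\mathcal{A})\le Cn^{-\gamma/4}$. Outside $\mathcal{A}$, the triangle inequality gives $\rho(\tilde m,m_\Delta)\ge\rho_n/4$. Hence $\cR(\tilde m,P_\Delta)\ge\rho_n/8$ for large $n$.
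\end{proof}

\end{document}
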